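\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lp}{\left(}
\newcommand{\rp}{\right)}

\begin{document}

\title{Age of Updates in a multi-stream M/G/1/K queue\\ with preemption and resume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter shares one server among $M$ independent Poisson streams of updates, each with its own general service time distribution. Najm and Telatar found the average age and the average peak age when the streams have a common service time distribution, the transmitter holds one packet, and every arrival preempts it. We extend their theorem to every buffer size $K$. The newest packet is served, interrupted packets are resumed, a new packet replaces the stored packet of its own stream, and the oldest packet is dropped on overflow. The average age of stream $i$ is then $1/(\lambda_i\E(e^{-x_iS_i}))$, where $x_i$ is given by a finite recursion. We also obtain the average peak age and the transform of the age distribution. For identical streams at a fixed load below one, $O(\log M)$ places bring the age per stream within a constant of the optimum with unlimited memory, and no policy achieves this with $o(\log M)$ places. Finally, the method gives the time-dependent joint transform of the ages under any finite-state policy that resumes interrupted services in last-in first-out order, and the steady-state transform under a stability condition.
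\end{abstract}

\section{Introduction}
\label{sec:intro}

Queueing studies of status updates, starting with \cite{KYG}, measure freshness by the Age of Information. Let $u_i(t)$ be the generation time of the freshest update of stream $i$ that the monitor has received by time $t$. The age of that stream is $\Delta_i(t)=t-u_i(t)$, and its \emph{average age} is
\begin{equation}
\label{eq:avg}
\Delta_i=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_i(t)\,\mathrm{d}t .
\end{equation}
A second metric, due to \cite{CCE}, samples the age just before the reception times $t'_1,t'_2,\dots$ of the stream. This gives the \emph{average peak age}
\begin{equation}
\label{eq:peak}
\Delta_{peak,i}=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Delta_i(t'_n-).
\end{equation}

Najm and Telatar \cite{NT} computed both metrics for $M$ Poisson streams with rates $\lambda_i$, total rate $\lambda$ and a common service time $S$, when every arrival destroys the packet in service. They proved that
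\begin{equation}
\label{eq:NT}
\Delta_i=\frac{1}{\lambda_i\E\lp e^{-\lambda S}\rp},\qquad
\Delta_{peak,i}=\Delta_i+\frac{\E\lp Se^{-\lambda S}\rp}{\E\lp e^{-\lambda S}\rp}.
\end{equation}
Jiang and Miyoshi \cite{JM} allowed the service time to depend on the stream, and found the marginal and joint transforms of the ages. Other admission rules were analyzed in \cite{MLC,MSRCY}, and in \cite{DA} for phase-type service. Recently, \cite{MAUCY} treated self-preemption with a probability that depends on the elapsed service time. In all these models the transmitter holds a single packet.

A packet interrupted by another stream is still the freshest one of its own stream, so it is natural to keep it. In this paper the transmitter has $K$ places and resumes such packets. We show that the average age keeps the form \eqref{eq:NT} for every $K$, with $\lambda$ replaced by a rate $x_i$ that we compute exactly (Theorem~\ref{thm:age}). The service time distributions are arbitrary and may differ between streams. The case $K=1$ gives \eqref{eq:NT} and the marginal transform of \cite{JM}. Every further place, up to $K=M$, strictly lowers the average age of every stream.

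The closest work with a buffer is that of Maatouk, Assaad and Ephremides \cite{MAE}, who keep one preempted packet per stream under fixed priorities and exponential service. Per-stream waiting rooms with exponential service also appear in \cite{GA}. General service is treated in \cite{IT} for the first-come first-served queue, where nothing is dropped. The difficulty in our model is that several partly served packets are stored at once, and an arrival may remove any of them. Busy periods are therefore not nested as they are in the classical last-come first-served queue.

We obtain two further results. First, for identical streams at a fixed load below one, a buffer of order $\log M$ is sufficient to come within a constant of the optimal age per stream, and it is necessary for every policy (Theorem~\ref{thm:buffer}). Second, our method yields the joint transform of the ages under any finite-state policy that resumes services in last-in first-out order (Theorem~\ref{thm:general}). For exponential clocks this is the role of stochastic hybrid systems \cite{YK,Yates,AD}. To our knowledge, no result of this scope was available for general service times.

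Several of our tools are borrowed. Watching a queue only while a given job is in service is the idea behind Gaver's completion time \cite{Gaver}. Matrix versions of that idea appear in \cite{TH,HA}, and in \cite{TB} for non-exponential activities that do not overlap. Summing over the paths of a flow graph is the method of \cite{NT}, and Section~\ref{sec:other} uses the method of collective marks \cite{Run}. Our main addition is a flow graph that links each job to the jobs that interrupt it, which makes removals from the middle of the stack tractable.

Section~\ref{sec:model} describes the queue. Section~\ref{sec:age} derives its ages and determines how large the buffer has to be. Section~\ref{sec:other} deals with other policies.

\section{System Model}
\label{sec:model}

Stream $i\in\{1,\dots,M\}$ generates packets as a Poisson process of rate $\lambda_i>0$, and $\lambda=\lambda_1+\dots+\lambda_M$. Its service times are distributed as a random variable $S_i$ with values in $(0,\infty)$. No density and no moments are assumed. All arrival processes and service times are independent. At time $0$ the system is empty and all ages are zero.

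The transmitter stores at most $K$ packets, including the one in service. When a packet of stream $j$ is generated,
\begin{enumerate}
\item it replaces the stored packet of stream $j$, if there is one;
\item otherwise, if all $K$ places are taken, it replaces the oldest stored packet;
\item otherwise it takes a free place.
\end{enumerate}
The server always works, at unit rate, on the newest stored packet. An interrupted packet keeps the service it has received, and a completed packet reaches the monitor at once. No stream ever occupies two places, so we take $1\le K\le M$. We call this system the multi-stream M/G/1/K preemptive queue. For $K=1$ it is the queue of \cite{NT,JM}.

For a fixed stream $i$, let $t'_n$ be the $n^{th}$ reception time, with $t'_0=0$. Let $Y_n=t'_{n+1}-t'_n$ be the interdeparture time, and let $T_n$ be the system time of the $n^{th}$ received packet. We write $\phi_V(s)=\E\lp e^{-sV}\rp$ for the Laplace transform of a random variable $V$.

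The queue has the following property.
\begin{itemize}
\item[(N)] For every $t_0$, the packets generated after $t_0$ are served and dropped exactly as in a queue that is empty at $t_0$.
\end{itemize}
Indeed, these packets are served before all older ones. One of them is dropped only when its own stream generates a packet, or when rule 2 applies and all $K$ stored packets were generated after $t_0$. Neither condition involves the older packets, so (N) follows by induction over the events.

\section{Age of a multi-stream M/G/1/K preemptive queue}
\label{sec:age}

For $x>0$ we put
\[
P_j(x)=\E\lp e^{-xS_j}\rp,\qquad G_j(x)=\frac{1-P_j(x)}{x}.
\]
The main theorem rests on three lemmas. The first concerns an abstract system, which we use again in Section~\ref{sec:other}.

A \emph{stack system} has a finite set $J$ of labels, a service time $S_j\in(0,\infty)$ for each label, and a finite set $Q$ of states. In state $q$ it contains one job for each label in a set $D(q)\subseteq J$. The state is \emph{idle} if $D(q)=\emptyset$. The server works on the most recently started job, and the other jobs keep the service they have received.

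A \emph{move} of type $k\in J\cup\{0\}$ to a state $q'$ keeps the jobs with labels in $D(q')\setminus\{k\}$, which must be present and unfinished, and removes all the others. If $k\ne0$, it also starts a job with label $k\in D(q')$ and an independent service time distributed as $S_k$. Moves have two causes.
\begin{itemize}
\item In state $q$ an exponential clock runs at rate $\Lambda(q)$. It causes a move of type $k$ to $q'$ at rate $A_k(q,q')$, and it kills the system at the remaining rate.
\item When job $j$ completes in state $q$, a move of type $k$ to $q'$ occurs with probability $C_{jk}(q,q')$. With the remaining probability the system is killed.
\end{itemize}
A move need not change the state. The clock rates are bounded and the service times of each label are positive and i.i.d., so only finitely many moves occur in a bounded time.

A pair $(j,p)\in J\times Q$ is an \emph{entry} if some move of type $j$ leads to $p$. Just after such a move, call job $j$ and all later jobs \emph{new}, and call the other jobs \emph{old}. The \emph{detour} from $(j,p)$ lasts until no new job is present or the system is killed. No old job is served during a detour, so its law depends only on $(j,p)$. We assume:
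\begin{itemize}
\item[(A)] The detour from every entry has a finite mean duration.
\end{itemize}
This holds, for example, if the killing rate is positive in every state.

Let $U_j(p,q)$ be the probability that the detour from $(j,p)$ ends in state $q$ without killing, and set $U_j(p,q)=0$ if $(j,p)$ is not an entry. Regarding $\Lambda$ as a diagonal matrix, define
\begin{equation}
\label{eq:X}
X=\Lambda-A_0-\sum_{j\in J}A_jU_j .
\end{equation}
If we watch the system only while it is idle, every detour becomes a single jump. We then see a Markov chain, the \emph{idle chain}, whose subgenerator is the restriction of $-X$ to the idle states.

For $F\subseteq J$ let $Q_F=\{q:F\subseteq D(q)\}$. For $j\in J\setminus F$ let $X_{j,F}$ be the principal submatrix of $X$ on $Q_{F\cup\{j\}}$, and put
\begin{equation}
\label{eq:PG}
\bP_{j,F}=\E\lp e^{-S_jX_{j,F}}\rp,\qquad
\bG_{j,F}=\E\lp\int_0^{S_j}e^{-aX_{j,F}}\,\mathrm{d}a\rp .
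\end{equation}
In these two matrices we keep only the rows $p$ for which $(j,p)$ is an entry, and we pad with zeros to size $|Q|\times|Q|$.

\begin{lemma}
\label{lem:stack}
Assume (A). For every $F\subseteq J$ and all vectors $r,c_j\in\mathbb{R}^Q$, the linear system
\begin{equation}
\label{eq:flow}
u_j=\bG_{j,F}\Big(r+\sum_{k\in J\setminus F}A_ku_k\Big)+\bP_{j,F}\Big(c_j+\sum_{k\in J\setminus F}C_{jk}u_k\Big),\qquad j\in J\setminus F,
\end{equation}
has finite coefficients and a unique solution. Moreover:
\begin{enumerate}
\item[$(i)$] If $F=D(q)$, $r=A_0(\cdot,q)$ and $c_j=C_{j0}(\cdot,q)$, then $U_j(\cdot,q)=u_j$ for $j\notin F$, and $U_j(\cdot,q)=0$ for $j\in F$.
\item[$(ii)$] If $F=\emptyset$ and all $c_j=0$, then $u_j(p)$ is the expected time integral of $r$, evaluated at the current state, over the detour from the entry $(j,p)$.
\end{enumerate}
\end{lemma}

The matrices \eqref{eq:PG} use only the columns $q'$ of $X$ with $|D(q')|>|F|$. Hence $(i)$ and \eqref{eq:X} compute $X$ in finitely many steps, column by column, in decreasing order of $|D(q)|$.

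\begin{proof}
Fix $F$, and let $\mathcal E$ be the set of entries $(j,p)$ with $j\notin F$ and $p\in Q_F$. Consider the detour from such an entry, and stop it at the first move that removes an old job with a label in $F$. Every move of a type in $F$ does so. A job started by the stopping move is not counted, so all jobs of the stopped detour have their entries in $\mathcal E$.

Take one of these jobs, with entry $(k,p')$, and condition on the history up to its start. Give it an infinite service time for the moment, and watch the system only while this job is in service. In state $q$ the system waits for the clock. It is then killed, or makes a move of type $0$, or begins a detour for which our job is old. After that move or detour, our job and the jobs of $F$ are all still present if and only if the state lies in $Q_{F\cup\{k\}}$. In that case our job is again in service.

The watched process is thus a Markov chain that starts at $p'$ and has subgenerator $-X_{k,F}$. It is independent of the true service time of the job, and it has no fixed jump times. Therefore $\bG_{k,F}(p',q)$ is the expected time that the job spends in service in state $q$ during the stopped detour, and $\bP_{k,F}(p',q)$ is the probability that it completes in state $q$ during the stopped detour. The first quantity is finite by (A).

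Say that a move \emph{belongs} to the job that was in service just before it. For $l\in J\cup\{0\}$, the conditional expected number of moves of type $l$ to $q'$ that belong to our job is
\begin{equation}
\label{eq:count}
\lp\bG_{k,F}A_l+\bP_{k,F}C_{kl}\rp(p',q').
\end{equation}
Let $L$ be the matrix on $\mathcal E$ whose element in row $(k,p')$ and column $(l,q')$ is \eqref{eq:count}. The first job of the detour has generation $0$. A job started by a move that belongs to a job of generation $n$ has generation $n+1$. Every job of the stopped detour has exactly one generation.

Since \eqref{eq:count} holds conditionally on the history at the start of each job, the tower property shows that the row $(j,p)$ of $L^n$ lists the expected numbers of jobs of generation $n$, by entry. This step needs no independence between different jobs.

Let $\xi$ be an independent exponential variable of rate $1+\max_q\Lambda(q)$. A job is served without interruption until it completes or the clock rings. Its expected amount of service is therefore at least $m=\min_k\E\lp\min(S_k,\xi)\rp>0$. So $m\sum_n(L^n\one)(j,p)$ is at most the mean duration of the detour, which is finite. It follows that $I-L$ is invertible, with inverse $\sum_nL^n$.

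Equation \eqref{eq:flow} forces $u_j(p)=0$ outside $\mathcal E$. On $\mathcal E$ it reads $u=b+Lu$, where $b_j=\bG_{j,F}r+\bP_{j,F}c_j$. Its unique solution is $u=\sum_nL^nb$, which is the expected sum of $b$ over the entries of all jobs of the stopped detour.

In case $(i)$, only old jobs remain at the end of a detour, so $U_j(p,q)=0$ unless $(j,p)\in\mathcal E$. From an entry in $\mathcal E$, the detour ends in $q$ exactly when the stopped detour contains a move of type $0$ to $q$. Such a move leaves only the old jobs of $F$, so it occurs at most once. By \eqref{eq:count} with $l=0$, the expected number of these moves that belong to a job with entry $(k,p')$ is $b_k(p')$. This proves $(i)$.

In case $(ii)$ nothing is stopped, and $b_k(p')$ is the expected integral of $r$ over the time during which a job with entry $(k,p')$ is in service. At each instant of the detour exactly one new job is in service, which proves $(ii)$.
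\end{proof}

We return to the queue. Fix a stream $i$ and a number $s\ge0$. Let $\mathcal S_i$ be the stack system whose labels are the streams $j\ne i$ and whose states are the sets $D$ of at most $K-1$ labels. Its clock rate is $\Lambda=s+\lambda$, and its only moves are
\[
A_j(D,D\cup\{j\})=\lambda_j\quad\text{if }|D\cup\{j\}|\le K-1,\qquad
C_{j0}(D,D\setminus\{j\})=1\quad\text{if }j\in D.
\]
The killing rate is at least $s+\lambda_i$, so (A) holds. Apply Lemma~\ref{lem:stack}$(i)$ to the state $F$ and put $h_F=\sum_{j\notin F}A_ju_j$. We get $X(D,F)=0$ unless $D\supseteq F$. For $D\supseteq F$ we get
\begin{align}
X(D,F)&=(s+\lambda)\one_{\{D=F\}}-h_F(D),\label{eq:rec1}\\
h_F(D)&=\sum_{\substack{j\notin F\cup\{i\}\\ |D\cup\{j\}|\le K-1}}\lambda_j\Big[\bP_{j,F}\big(D\cup\{j\},F\cup\{j\}\big)+\sum_{D'}\bG_{j,F}\big(D\cup\{j\},D'\big)h_F(D')\Big].\label{eq:rec2}
\end{align}
The linear system \eqref{eq:rec2} has a unique solution, because any solution $h_F$ yields the solution $u_j=\bG_{j,F}h_F+\bP_{j,F}c_j$ of \eqref{eq:flow}. The recursion starts with $h_F=0$ for $|F|=K-1$ and ends at $F=\emptyset$. We define
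\begin{equation}
\label{eq:x}
x_i(s)=X(\emptyset,\emptyset)=s+\lambda-h_\emptyset(\emptyset),\qquad x_i=x_i(0).
\end{equation}
The idle chain of $\mathcal S_i$ has a single state, and $x_i(s)$ is its killing rate. In particular $s+\lambda_i\le x_i(s)\le s+\lambda$.

\begin{lemma}
\label{lem:T}
Consider a packet of stream $i$ generated at a given time. Let $R$ be the event that it is received, and let $T$ be its system time. Then, for $s\ge0$,
\begin{equation}
\label{eq:g}
g_i(s):=\E\lp e^{-sT}\one_R\rp=P_i\big(x_i(s)\big).
\end{equation}
\end{lemma}

\begin{proof}
By (N) we may ignore all older packets. Start an independent alarm, exponential with rate $s$, when the packet is generated. Then $g_i(s)$ is the probability that the packet is received before the alarm rings.

As long as the packet is stored, it is dropped exactly when stream $i$ generates a packet or an arrival would raise the number of newer packets to $K$. Until then, a newer packet leaves only by completion or by rule 1. So the newer packets evolve as $\mathcal S_i$ started from $\emptyset$, where killing means that our packet is dropped or the alarm rings. Our packet is served exactly when $\mathcal S_i$ is idle.

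The total idle time of $\mathcal S_i$ is exponential with rate $x_i(s)$, and it is independent of the service time of our packet. It exceeds that service time with probability $\E\lp e^{-x_i(s)S_i}\rp$.
\end{proof}

\begin{lemma}
\label{lem:Y}
For stream $i$, the pairs $(Y_n,T_{n+1})$, $n\ge0$, are i.i.d., and for $s>0$
\begin{equation}
\label{eq:Y}
\phi_{Y_n}(s)=\frac{\lambda_ig_i(s)}{s+\lambda_ig_i(s)},\qquad
\phi_{T_{n+1}}(s)=\frac{g_i(s)}{g_i(0)} .
\end{equation}
\end{lemma}

\begin{proof}
No packet of stream $i$ is stored just after the stopping time $t'_n$. By (N), the pair $(Y_n,T_{n+1})$ is therefore a fixed function of the input after $t'_n$, even though partly served packets of other streams may remain. This input is independent of the past and has the law of the input after time $0$. So the pairs are i.i.d. We allow the value $Y_n=\infty$ for the moment.

For $\theta>0$ and $s\ge0$, we compute the mean of $\sum_{n\ge1}e^{-\theta t'_n-sT_n}$ in two ways. One way uses the renewal structure. The other sums over the Poisson generation times and uses Lemma~\ref{lem:T}. This gives
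\[
\frac{\E\lp e^{-\theta Y_0-sT_1}\rp}{1-\phi_{Y_0}(\theta)}
=\int_0^\infty\lambda_ie^{-\theta t}g_i(\theta+s)\,\mathrm{d}t=\frac{\lambda_ig_i(\theta+s)}{\theta}.
\]
Taking $s=0$ proves the first formula in \eqref{eq:Y}. Since $g_i(0)>0$, it also shows that $Y_0$ is finite almost surely. Substituting back, we find
\[
\E\lp e^{-\theta Y_0-sT_1}\rp=\frac{\lambda_ig_i(\theta+s)}{\theta+\lambda_ig_i(\theta)},
\]
and the second formula follows as $\theta\downarrow0$.
\end{proof}

\begin{thm}
\label{thm:age}
Consider the multi-stream M/G/1/K preemptive queue with any $1\le K\le M$, any rates $\lambda_j>0$ and any service times $S_j\in(0,\infty)$. Let $x_i(s)$ be given by \eqref{eq:rec1}--\eqref{eq:x}. Then, almost surely,
\begin{enumerate}
\item the average age of stream $i$ is
\begin{equation}
\label{eq:main}
\Delta_i=\frac{1}{\lambda_iP_i(x_i)};
\end{equation}
\item its average peak age is
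\begin{equation}
\label{eq:mainpeak}
\Delta_{peak,i}=\frac{1}{\lambda_iP_i(x_i)}+x_i'(0)\,\frac{\E\lp S_ie^{-x_iS_i}\rp}{P_i(x_i)},
\end{equation}
where $x_i'(0)$ is the right derivative;
\item the time-average distribution of its age has the Laplace transform
\begin{equation}
\label{eq:mainlaw}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau e^{-s\Delta_i(t)}\,\mathrm{d}t=\frac{\lambda_iP_i(x_i(s))}{s+\lambda_iP_i(x_i(s))},\qquad s>0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:Y} gives $\E(Y_1)=\lim_{s\downarrow0}(1-\phi_{Y_1}(s))/s=1/(\lambda_ig_i(0))$. It also shows that $T_n$ and $Y_n$ are independent. The pairs $(T_n,Y_n)$, $n\ge1$, are identically distributed, and they are independent along the even indices and along the odd indices.

On $[t'_n,t'_{n+1})$ the age equals $T_n+t-t'_n$. By the strong law of large numbers, for every measurable $f\ge0$,
\begin{equation}
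\label{eq:reward}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau f(\Delta_i(t))\,\mathrm{d}t=\frac{1}{\E(Y_1)}\,\E\lp\int_0^{Y_1}f(T_1+t)\,\mathrm{d}t\rp .
\end{equation}
The right side is the integral of $f$ against a probability distribution. The Laplace transform of that distribution is
\[
\frac{\phi_{T_1}(s)\lp1-\phi_{Y_1}(s)\rp}{s\,\E(Y_1)}
=\frac{g_i(s)}{g_i(0)}\cdot\frac{\lambda_ig_i(0)}{s+\lambda_ig_i(s)}=\phi_{Y_1}(s).
\]
With Lemma~\ref{lem:T} this proves \eqref{eq:mainlaw}. The distribution is thus that of $Y_1$, and $f(t)=t$ in \eqref{eq:reward} gives \eqref{eq:main}.

The peak before $t'_{n+1}$ is $T_n+Y_n$, so $\Delta_{peak,i}=\E(Y_1)-g_i'(0)/g_i(0)$. The derivative is finite, because a packet leaves no later than the next arrival of its stream. The function $P_i$ is smooth on $(0,\infty)$ with a negative derivative, so $x_i(s)=P_i^{-1}(g_i(s))$ has a right derivative at $0$ as well. The chain rule gives \eqref{eq:mainpeak}.
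\end{proof}

The equality in law of the age and the interdeparture time is known for $K=1$ \cite{JM}. The proof above shows that it persists for every $K$. The recursion uses triangular matrices of order at most $\sum_{k<K}\binom{M-1}{k}$, which is polynomial in $M$ for fixed $K$. In three cases no matrices are needed.

\begin{corollary}
\label{cor:explicit}
\begin{enumerate}
\item If $K=1$, then $x_i(s)=s+\lambda$.
\item If $K=2$, then
\[
x_i(s)=s+\lambda-\sum_{j\ne i}\frac{\lambda_jP_j(s+\lambda)}{1-\lambda_jG_j(s+\lambda)} .
\]
\item If $K=M$, then $x_i(s)=z_{\{1,\dots,M\}\setminus\{i\}}$, where $z_\emptyset=s+\lambda$ and
\begin{equation}
\label{eq:z}
z_B=\frac{s+\lambda-\sum_{j\in B}\lambda_j}{1-\sum_{j\in B}\lambda_jG_j\lp z_{B\setminus\{j\}}\rp},\qquad B\subseteq\{1,\dots,M\}\setminus\{i\}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
For $K=1$ we have $h_\emptyset=0$. For $K=2$ we have $X(\{j\},\{j\})=s+\lambda$, and \eqref{eq:rec2} becomes
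\[
h_\emptyset(\{j\})=\lambda_j\big[P_j(s+\lambda)+G_j(s+\lambda)h_\emptyset(\{j\})\big],\qquad
h_\emptyset(\emptyset)=\sum_{j\ne i}h_\emptyset(\{j\}).
\]

For $K=M$, let $\mathcal S^B$ be the system $\mathcal S_i$, started empty, in which the arrivals of all streams outside $B$ kill. Its killing rate is the constant $\kappa=s+\lambda-\sum_{j\in B}\lambda_j>0$. Let $z_B$ be the killing rate of its idle chain. Then $\mathcal S^B$ lives for a mean time $1/\kappa$, it is idle for a mean time $1/z_B$, and it starts $\lambda_j/\kappa$ jobs with label $j\in B$ on average.

The jobs that follow a job with label $j$ form a copy of $\mathcal S^{B\setminus\{j\}}$, which is killed when stream $j$ generates again or $\mathcal S^B$ is killed. Until it completes, the job is served whenever this copy is idle. Its expected amount of service is therefore $G_j(z_{B\setminus\{j\}})$. Splitting the lifetime of $\mathcal S^B$ into idle time and service time gives
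\[
\frac1\kappa=\frac1{z_B}+\sum_{j\in B}\frac{\lambda_j}{\kappa}\,G_j\lp z_{B\setminus\{j\}}\rp,
\]
which is \eqref{eq:z}.
\end{proof}

With $K=1$ and a common service time, Theorem~\ref{thm:age} reduces to \eqref{eq:NT}. For identical streams, $z_B$ depends only on $|B|$, so \eqref{eq:z} takes $M-1$ steps. As an example, let $M=2$, $\lambda_1=\lambda_2=1/2$ and $S_1=S_2=1$. The average age is $2e\approx5.44$ with one place. With two places, $x_i=1/(1+e^{-1})$ and the average age is $2e^{x_i}\approx4.15$.

\begin{corollary}
\label{cor:mono}
Let $K<M$. On the same input, going from $K$ to $K+1$ places does not increase $\Delta_i(t)$ for any $i$ or $t$, and it strictly decreases every $\Delta_i$.
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:T}, the newer packets evolve in the same way for both buffer sizes until their number would reach $K$. So a packet received with $K$ places is received at the same instant with $K+1$ places.

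Likewise, $x_i=\lambda-\sum_{j\ne i}\lambda_jU_j(\{j\},\emptyset)$ at $s=0$, and a detour that escapes killing with $K$ places also does so with $K+1$ places. With positive probability, $K$ packets of distinct streams other than $i$ arrive before any of them completes, and then all complete before the next arrival. This detour escapes killing only with $K+1$ places. Hence $x_i$ strictly decreases, and \eqref{eq:main} gives the claim.
\end{proof}

As in \cite{NT}, we now consider the total average age $\Delta_{tot}=\sum_i\Delta_i$. We compare our queue with an arbitrary \emph{policy with $K$ places}. Such a policy has one unit-rate server, holds at most $K$ packets at any time, loses the packets that it does not hold, and delivers a packet only after serving it for its service time. It may idle, use any order of service and know the future. For such a policy, \eqref{eq:avg} is read as a lower limit.

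\begin{thm}
\label{thm:buffer}
Let $\lambda_i=\lambda/M$ and let $S_i$ be distributed as $S$ for all $i$.
\begin{enumerate}
\item If $\rho=\lambda\E(S)<1$, the M/G/1/K preemptive queue satisfies
\begin{equation}
\label{eq:upper}
\Delta_{tot}\le\frac{M^2}{\lambda}\lp1+2\rho^K\rp+\frac{2M\,\E(S)}{1-\rho}.
\end{equation}
\item Every policy has $\Delta_{tot}\ge M^2/\lambda$ almost surely. There is a constant $c\in(0,1)$, depending only on $\lambda$ and the law of $S$, such that for $K\le M/4$ every policy with $K$ places satisfies, almost surely,
\begin{equation}
\label{eq:lower}
\Delta_{tot}\ge\frac{M^2}{\lambda}\lp1+c^K\rp .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
1) Write $P=P_i$. Feed the packets of the streams other than $i$ to two empty queues that serve the newest packet. The first drops nothing. The second has unlimited space but applies rule 1.

We claim that every packet leaves the second queue no later than the first. On a finite time interval, use induction from the newest packet to the oldest. When the first queue serves a packet, it holds no newer one. By induction the second queue holds no newer one either, so it also serves this packet unless the packet has already left. This proves the claim.

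Let $\beta_k$ be the probability that a busy period of the first queue ends before the next arrival of stream $i$ and never holds more than $k$ packets. Thus $\beta_0=0$. Put $y_k=\lambda-(\lambda-\lambda_i)\beta_{k-1}$. For $s=0$ and $K\ge2$, the claim gives $U_j(\{j\},\emptyset)\ge\beta_{K-1}$. Hence $x_i\le y_K$, which also holds for $K=1$.

While the first packet of a busy period is in service, arrivals that make the event defining $\beta_k$ fail occur at rate $y_k$. So $\beta_k=P(y_k)$ for $k\ge1$, and
\[
y_1=\lambda,\qquad y_{k+1}=\lambda_i+(\lambda-\lambda_i)\lp1-P(y_k)\rp\le\lambda_i+\rho y_k .
\]
It follows that $x_i\le\lambda_i/(1-\rho)+\lambda\rho^{K-1}$. We also have $x_i\E(S)\le\rho<1$. Jensen's inequality and the bound $e^v\le1+2v$ on $[0,1]$ give
\[
\Delta_i\le\frac M\lambda\,e^{x_i\E(S)}\le\frac M\lambda\lp1+2\rho^K\rp+\frac{2\E(S)}{1-\rho}.
\]
Summing over $i$ proves \eqref{eq:upper}.

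2) Put $\ell=M/\lambda$, and let $\Delta^0_j(t)$ be the time since stream $j$ last generated a packet, or since time $0$ if it has generated none. Under every policy $\Delta_j(t)\ge\Delta^0_j(t)$, and the time average of $\Delta_j^0$ is $\ell$. This proves the first bound.

Choose $\delta>0$ with $\Prob(S\ge\delta)\ge1/2$. Call $2K$ consecutive arrivals a \emph{burst} if
\begin{itemize}
\item the gaps between them are shorter than $\delta/2$;
\item their service times are at least $\delta$;
\item their streams are distinct;
\item none of these streams generates a packet during the time $\ell$ before the first arrival or the time $\ell$ after the last.
\end{itemize}
Given the first three conditions, the fourth has probability $e^{-4K}$. Since $2K\le M/2$, a typical arrival begins a burst with probability
\[
p\ge\lp1-e^{-\lambda\delta/2}\rp^{2K}2^{-2K}\,2^{-2K}e^{-4K}.
\]
By the ergodic theorem, bursts occur at the long-run rate $\lambda p$.

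A burst lasts less than $K\delta$. Just after its last arrival, at most $K-1$ of its packets have been delivered and at most $K$ are held. So at least one is lost. A packet lies in at most $2K$ bursts, and therefore packets of bursts are lost at a rate of at least $\lambda p/(2K)$.

Suppose that such a lost packet belongs to stream $j$ and was generated at time $t\ge\ell$. Stream $j$ generates no other packet in $[t-\ell,t+\ell]$. Hence $\Delta_j(t')-\Delta^0_j(t')\ge\ell$ for $t'\in[t,t+\ell]$. These intervals are disjoint for different lost packets of one stream, so
\[
\Delta_{tot}\ge M\ell+\frac{\lambda p}{2K}\,\ell^2=\frac{M^2}{\lambda}\lp1+\frac{p}{2K}\rp .
\]
As $2K\le2^{2K}$, we obtain \eqref{eq:lower} with $c=\big((1-e^{-\lambda\delta/2})/(8e^2)\big)^2$.
\end{proof}

Fix $\lambda$ and $S$ with $\rho<1$, let $M$ grow, and consider the excess age per stream, $\Delta_{tot}/M-M/\lambda$. By \eqref{eq:NT}, it grows linearly in $M$ in the queue of \cite{NT}. With $K=\lceil\log M/\log(1/\rho)\rceil$ places, \eqref{eq:upper} bounds it by the constant $2/\lambda+2\E(S)/(1-\rho)$. With $K=o(\log M)$ places, \eqref{eq:lower} shows that it tends to infinity under every policy.

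\section{Age under other finite-state policies}
\label{sec:other}

We keep the input of Section~\ref{sec:model} and the $K$ places, where $K$ may now exceed $M$. We replace rules 1--3 and the order of service by a general policy.

A \emph{finite-state policy} keeps a configuration from a finite set. The configuration records which places are occupied, the stream of each stored packet, and whether its service has begun. It may hold any other finite information, such as the order of generation. It changes at generation instants, at service completions, and at the ticks of exponential clocks whose rates depend only on the configuration.

Each change is drawn from a law that depends only on the configuration and on the triggering event. It may store the packet just generated, drop any stored packets, and begin the service of one packet. A completed packet leaves, and the change specifies whether it is received or lost. The one restriction on scheduling is that the server always works on the stored packet whose service began most recently, if there is one.

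This class contains the rules of \cite{NT,JM,MLC,MSRCY,DA,MAE,GA}, now with arbitrary service times. Each such policy defines a stack system without killing. Its jobs are the packets whose service has begun, labelled by their place and stream.

Fix $s_1,\dots,s_M>0$ and $\sigma\ge0$. The \emph{marked system} adds to the configuration one bit for each stored packet and one monitor bit for each stream. The bits obey the following rules.
\begin{itemize}
\item The monitor bits start at $0$, and a newly generated packet has bit $0$.
\item For each $i$, \emph{marks} occur as an independent Poisson process of rate $s_i$. A mark sets to $1$ the monitor bit of stream $i$ and the bits of all its stored packets.
\item When a packet is received, the monitor bit of its stream becomes the minimum of its previous value and the bit of the packet.
\end{itemize}
In addition, the marked system is killed at rate $\sigma$. It is again a stack system, in which the marks are moves of type $0$.

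Let $q_0$ be its initial state, and let $X_0$ be the restriction of its matrix \eqref{eq:X} to the idle states. For $r\in\mathbb{R}^Q$, let $w_r$ be the restriction to the idle states of $r+\sum_jA_ju_j$, with $u_j$ as in Lemma~\ref{lem:stack}$(ii)$. Under (A), Lemma~\ref{lem:stack} computes both $X_0$ and $w_r$ in finitely many steps. Finally, let $r_0$ be the indicator that all monitor bits are $0$.

\begin{thm}
\label{thm:general}
Consider any finite-state policy, with arbitrary service times $S_j\in(0,\infty)$.
\begin{enumerate}
\item For $\sigma>0$,
\begin{equation}
\label{eq:transient}
\int_0^\infty e^{-\sigma t}\,\E\lp e^{-\sum_is_i\Delta_i(t)}\rp\mathrm{d}t=\lp X_0^{-1}w_{r_0}\rp(q_0).
\end{equation}
\item Let $\sigma=0$. Suppose that the unmarked system satisfies (A) and that its idle chain has only one closed class. Then a unique probability vector $\pi$ satisfies $\pi X_0=0$, and
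\begin{equation}
\label{eq:stationary}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\E\lp e^{-\sum_is_i\Delta_i(t)}\rp\mathrm{d}t=\frac{\pi w_{r_0}}{\pi w_{\one}} .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The bit of a packet is $0$ exactly when its stream has had no mark since the packet was generated. By induction over the events, the monitor bit of stream $i$ is $0$ at time $t$ exactly when that stream has no mark in $(u_i(t),t]$. The marks are independent of the queue. In the absence of killing, all monitor bits are therefore $0$ at time $t$ with probability $\E\lp e^{-\sum_is_i\Delta_i(t)}\rp$.

Each unit of time spent in an idle state $q$ contributes $r(q)$ to the time integral of $r$. It also launches detours from $(j,p)$ at rate $A_j(q,p)$, and by Lemma~\ref{lem:stack}$(ii)$ each of them contributes $u_j(p)$ on average. The mean total contribution per unit of idle time in $q$ is thus $w_r(q)$.

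For $\sigma>0$, condition (A) holds. The left side of \eqref{eq:transient} is the expected integral of $r_0$ up to killing, and the expected time spent in the idle state $q$ is $X_0^{-1}(q_0,q)$. This proves \eqref{eq:transient}.

For $\sigma=0$, the marked system satisfies (A), because marks do not change the duration of a detour. From any state, its idle chain can reach a fixed recurrent configuration and then receive one mark of each stream. It is then in the state $q^*$ that has this configuration and all bits equal to $1$. So the marked idle chain has one closed class, and $\pi$ is unique.

No service is in progress in $q^*$, so the system regenerates whenever a move leads to $q^*$. The cycles have finite mean by (A), and the mean time per cycle in an idle state $q$ is proportional to $\pi(q)$. By the renewal reward theorem, the time average of $r_0$ converges almost surely to $\pi w_{r_0}/\pi w_{\one}$. Bounded convergence gives \eqref{eq:stationary}.
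\end{proof}

The marked system has at most $2^{M+K}$ states per configuration. For the age of a single stream, only that stream needs marks and bits.

The theorem also applies when decisions depend on the elapsed service of the current packet through finitely many thresholds. When a service begins, we draw the interval between thresholds that contains the service time and record it in the state. We then serve the packet as consecutive jobs, one per interval, all deterministic except the last. This is again a stack system, since a completion may start a job, and the proof is unchanged. It covers the threshold policies of \cite{MAUCY}, but not their arbitrary preemption functions.

\section{Conclusion}

We extended the formulas of Najm and Telatar from one place to any number of places, for Poisson streams with arbitrary and stream-dependent service times. The average age is still the reciprocal of $\lambda_i\E(e^{-x_iS_i})$, and the buffer enters only through the rate $x_i$. For identical streams at a fixed load below one, a logarithmic buffer is enough for an age per stream within a constant of the optimum, and no policy can do with a smaller order. The same flow graph gives the joint transform of the ages under finite-state policies with last-in first-out resumption. We have not determined the best constant in front of $\log M$, and the method does not cover several servers or other orders of resumption.

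\end{document}
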